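# Solving the Euler and Transversality Conditions: One Stock versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the optimality conditions for a concave dynamic programming problem, with nonnegative rewards and finite value, can be solved in a Borel way. With one endogenous stock they can: if the action sets are closed and the reward is continuous in the action, then a single Borel plan is optimal wherever an optimal plan exists. With two stocks they cannot. We construct a deterministic problem with compact action sets, a continuously differentiable reward and a continuous value function, in which the states that admit an optimal plan form a complete analytic set. There is a compact set of such states on which no Borel plan is optimal. The reward in the example is unbounded and not strictly concave.

## 1 Introduction

Dubins and Savage (1965) found that a strategy is optimal exactly when it is "thrifty" and "equalizing." Karatzas and Sudderth (2008), cited below as K&S, related these properties to the Euler equation and the transversality condition in the concave models of Stokey and Lucas (1989). Either pair of conditions tests a given plan. Our purpose is to see how far the tests can be strengthened into a criterion for the existence of an optimal plan, and a rule for finding one.

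We ask only that the criterion and the rule be Borel. This allows countably many limit operations, such as solving finite-horizon problems, breaking ties in a Borel way, and letting the horizon grow. K&S work with universally measurable plans and value functions. In a concave problem, however, the value function is Borel, and one might expect that Borel plans suffice as well. We show that this is so in the one-dimensional setting to which K&S devote their Section 4, given continuity of the reward in the action, and that it is false in two dimensions.

Non-Borel phenomena in dynamic programming go back to Blackwell (1965); see also Blackwell, Freedman and Orkin (1974). Burgess and Maitra (1992) gave a compact, upper semicontinuous model on a general separable metric space in which optimal actions exist but cannot be chosen in a Borel way. The examples of Blackwell and of Burgess and Maitra already fail on a single day. On Borel state spaces, compactness and continuity give Borel optimal plans when the horizon is finite or the discounted rewards are bounded (Freedman, 1974; Schäl, 1975). In our example every finite-horizon problem is of this well-behaved kind, and the obstruction lies in the transversality condition. That a concave problem may have no optimal plan is familiar from the cake-eating example of Gale (1967). We know of no earlier result on the complexity of the set of states at which such a problem has one.

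Section 2 fixes the model. Section 3 contains the example with two stocks and a deterministic exogenous variable, and a version with four stocks and no exogenous variable. Section 4 proves the positive result for one stock and arbitrary Markov shocks. The facts about Borel selection that we need are in the Appendix.

## 2 Conserving actions and tied states

A state is a pair $s=(x,z)\in S=X\times Z$, where $X\subseteq\mathbb R^l$ and $Z\subseteq\mathbb R^k$ are nonempty convex Borel sets. The coordinates of $x$ are the *stocks*, and $z$ is the *shock*. At $s$ the player chooses $y$ from a nonempty set $\Gamma(s)\subseteq X$ and receives $F(x,y,z)$. The next state is $(y,\xi)$, where $\xi$ is drawn from a Borel kernel $q(\cdot|z)$.

A *plan* $\pi$ chooses each action as a universally measurable function of the history. It is *Borel* if these functions are Borel. We write $s_n=(x_n,z_n)$ for the successive states, so that $s_1=s$ and the $n$th action is $x_{n+1}$. For a discount factor $\beta\in(0,1)$, put

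$$R^\pi(s)=\mathbb E^{\pi,s}\sum_{n\ge1}\beta^{n-1}F(x_n,x_{n+1},z_n),\qquad V(s)=\sup_\pi R^\pi(s).$$

**Definition 1.** The problem is *concave* if

- the feasible set $\{(x,y,z):y\in\Gamma(x,z)\}$ is Borel and has convex $z$-sections;
- on the feasible set, $F$ is Borel, nonnegative, and concave in $(x,y)$;
- $V$ is finite.

All problems below are concave. Our object of study is the set

$$O=\{s\in S:\ R^\pi(s)=V(s)\text{ for some plan }\pi\}.$$

**Remark 1.** As in Section 2 of K&S, we ask for $F\ge0$ only at feasible actions. Their Section 3 writes $F$ as a nonnegative concave function on all of $X\times X$. Read literally, with $0\in X$, this would give $x\cdot D_xF\le F$, and their transversality condition would hold for every interior plan. □

Let $\Psi(y,z)=\int V(y,\xi)\,q(d\xi|z)$. The Bellman equation says that $V(s)$ is the supremum of $F(x,y,z)+\beta\Psi(y,z)$ over $y\in\Gamma(s)$. Let $C(s)$ be the set of actions that attain the supremum; these are the *conserving* actions. If the first $n$ actions of a plan conserve almost surely, then

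$$V(s)=\mathbb E\sum_{j=1}^n\beta^{j-1}F(x_j,x_{j+1},z_j)+\beta^n\,\mathbb EV(s_{n+1}).\tag{2.1}$$

**Theorem 1** (K&S, Theorems 2–4). *A plan is optimal at $s$ if and only if it is thrifty, meaning that all its actions conserve almost surely, and equalizing, meaning that $\beta^n\,\mathbb EV(s_{n+1})\to0$.*

The next lemma is a routine consequence of the Arsenin–Kunugui theorem, and is proved in the Appendix.

**Lemma 2.** *The function $V$ is Borel, and concave in $x$. The set $\{(s,y):y\in C(s)\}$ is Borel, and there is a Borel function $f_0$ with $f_0(s)\in\Gamma(s)$ for all $s$.*

**Definition 2.** States $s=(x,z)$ and $s'=(x',z)$ with the same shock are *tied*, written $s\sim s'$, if $V(\cdot,z)$ is affine on the closed segment $[x,x']$.

**Lemma 3.** *Let $s\sim s'$, $y\in C(s)$, $y'\in C(s')$ and $0\le\theta\le1$. Then*

$$\theta y+(1-\theta)y'\in C(\theta x+(1-\theta)x',z),$$

*and $(y,\xi)\sim(y',\xi)$ for $q(\cdot|z)$-almost every $\xi$.*

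*Proof.* Write $x_\theta,y_\theta$ for the two convex combinations. The action $y_\theta$ is feasible at $(x_\theta,z)$, and

$$V(x_\theta,z)\ge F(x_\theta,y_\theta,z)+\beta\Psi(y_\theta,z)\ge\theta V(s)+(1-\theta)V(s')=V(x_\theta,z).$$

So equality holds throughout, which is the first assertion. Taking $\theta=1/2$, we see that for almost every $\xi$ the concave function $V(\cdot,\xi)$ meets its chord at the midpoint of $[y,y']$. It is then affine on that segment. □

## 3 Two stocks

Call a problem *smooth* if

- $X$ is a closed convex cone in $\mathbb R^l_+$ with nonempty interior;
- $\Gamma$ depends only on $x$, and is compact-valued, continuous and nondecreasing;
- $F$ is continuous, is continuously differentiable in $(x,y)$, and satisfies $D_xF\ge0$ on the feasible set.

In this section $Z=[0,1]$ and $z_{n+1}=z_n/2$, so a plan and an initial state determine a path $(x_n)$. A path is *interior* if $x_n\in\operatorname{int}X$ and $x_{n+1}\in\operatorname{int}\Gamma(x_n)$ for all $n$. The Euler equation and the transversality condition read

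$$D_yF(x_n,x_{n+1},z_n)+\beta D_xF(x_{n+1},x_{n+2},z_{n+1})=0,\qquad n\ge1,\tag{3.1}$$

$$\lim_n\ \beta^n\,x_n\cdot D_xF(x_n,x_{n+1},z_n)=0.\tag{3.2}$$

We first reduce the construction to a question about convex cones. The idea of prescribing the value function and subtracting a penalty comes from Boldrin and Montrucchio (1986).

Let $K\subseteq\mathbb R^l_+$ be a closed convex cone with an interior point $e$. Let $M$ be a diagonal matrix with diagonal entries in $(0,1]$ and $MK\subseteq K$. For $z\in[0,1]$, let $H(z)\subseteq K\times K$ be a closed convex cone such that

$$(u,Mu)\in H(z)\ \text{ for all }u\in K,\qquad v\le Mu\ \text{ for all }(u,v)\in H(z).\tag{3.3}$$

Assume that the Euclidean distance from any fixed point to $H(z)$ is continuous in $z$. A *chain* from $(u,z)$ is a sequence with $u_1=u$ and $(u_n,u_{n+1})\in H(2^{1-n}z)$ for all $n$. It is *exhaustive* if $u_n\to0$. We write $\langle x\rangle$ for the sum of the coordinates of $x$.

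**Lemma 4.** *For every $\beta\in(0,1)$ there is a smooth problem with $X=K$ and continuous $V$, and a constant $c$, such that the following hold at each state $s=(e+u,z)$ with $u\in K$.*

*(i) $V(s)=\langle e+u\rangle+c$. For $0<\delta<1$, the rule $y=e+(1-\delta)M(x-e)/\beta$ earns at least $(1-\delta)V(s)$.*

*(ii) The optimal paths from $s$ are the paths $x_n=e+\beta^{1-n}u_n$, where $(u_n)$ is an exhaustive chain from $(u,z)$.*

*(iii) A path from $s$ is optimal if and only if it is interior and satisfies (3.1) and (3.2).*

*If $H$ does not depend on $z$, neither does $F$.*

*Proof.* Put $m=\langle e\rangle$, $c=3m/(1-\beta)$ and $W(x)=\langle x\rangle+c$. Let $d(x,y,z)$ be the distance from $(x-e,\beta(y-e))$ to $H(z)$. Define

$$\Gamma(x)=\{y\in K:\beta y\le Mx+e\},\qquad P=\frac{d^{\,2}}{2W(x)},\qquad F=W(x)-\beta W(y)-P.$$

The correspondence $\Gamma$ is compact-valued and nondecreasing, and has a closed convex graph. It is locally bounded, hence upper semicontinuous. It is lower semicontinuous because, for $y\in\Gamma(x)$ and $0\le\theta<1$, we have $\theta y\in\Gamma(x')$ for all $x'$ near $x$.

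The function $d$ is continuous, nonnegative, and convex in $(x,y)$. Since $W$ is positive and affine, $P$ is convex in $(x,y)$, and so $F$ is concave. The squared distance to a closed convex set is continuously differentiable, with gradient of length twice the distance. Thus $F$ is continuously differentiable in $(x,y)$.

Let $y\in\Gamma(x)$, and put $w=Mx+e-\beta y\ge0$. Comparison with the point $(x,Mx)\in H(z)$ gives $d\le\langle w\rangle+2m$. Also $\langle w\rangle\le\langle x\rangle-\beta\langle y\rangle+m$. Therefore

$$d\le W(x)-\beta W(y)\le W(x).$$

It follows that $P\le d/2$ and $F\ge0$. Moreover, each partial derivative of $P$ in $x$ is at most $d/W(x)\le1$, so $D_xF\ge0$.

Along any feasible path the rewards telescope. Writing $P_n=P(x_n,x_{n+1},z_n)$, we get

$$\sum_{n\ge1}\beta^{n-1}F(x_n,x_{n+1},z_n)=W(x_1)-\sum_{n\ge1}\beta^{n-1}P_n-\lim_n\beta^nW(x_{n+1}).\tag{3.4}$$

The limit exists because $F$ and $P$ are nonnegative. In particular $V\le W<\infty$.

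Put $u_n=\beta^{n-1}(x_n-e)$. Since $H(z_n)$ is a cone, $P_n=0$ if and only if $(u_n,u_{n+1})\in H(z_n)$. Note also that any sequence in $K$ with $u_{n+1}\le Mu_n$ comes from a feasible interior path. Indeed, $x_n\in e+K\subseteq\operatorname{int}K$, and $\beta x_{n+1}\le\beta e+M(x_n-e)$, which is less than $Mx_n+e$ in every coordinate.

The rule in (i) gives $u_{n+1}=(1-\delta)Mu_n$. Along its path $d\le\delta\langle x_n-e\rangle$, by (3.3). Hence

$$\beta^{n-1}P_n\le\tfrac12\delta^2\langle u_n\rangle\le\tfrac12\delta^2(1-\delta)^{n-1}\langle u\rangle .$$

By (3.4) the rule earns at least $W(e+u)-\delta\langle u\rangle/2$. This proves (i). It also shows that a path from $s$ is optimal exactly when the last two terms of (3.4) vanish, which is (ii).

An optimal path from $s$ is interior, by (ii) and (3.3). Along it $P$ attains its minimum value zero, so $D_xF=(1,\dots,1)$ and $D_yF=-\beta(1,\dots,1)$. This gives (3.1), and (3.2) follows from $u_n\to0$. Conversely, suppose an interior path satisfies (3.1) and (3.2). By concavity and (3.1), any other path $(x_n')$ from $s$ gains over the first $N$ days at most

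$$\beta^N(x_{N+1}-x'_{N+1})\cdot D_xF(x_{N+1},x_{N+2},z_{N+1}).$$

Since $x'_{N+1}\ge0$ and $D_xF\ge0$, the upper limit of this expression is at most zero, by (3.2). This proves (iii).

Finally, at any state the action $y=e+Mx/\beta$ is feasible, lies in $e+K$, and has $P\le m$. So $J=W-V$ satisfies $0\le J\le m$. The Bellman equation becomes

$$J(x,z)=\inf_{y\in\Gamma(x)}\{P(x,y,z)+\beta J(y,z/2)\}.$$

The right side is a contraction on bounded functions, and it preserves continuity by the maximum theorem. Hence $J$ and $V$ are continuous. □

Now take $l=2$, $K=\{(a,b):0\le b\le a\}$, and $M$ the identity. Let $\mathcal G$ be the set of continuous convex functions $g$ on $[0,1]$ with $0\le g(r)\le r$, under the uniform norm. For $g\in\mathcal G$, put

$$H[g]=\{((a,b),(a',b'))\in K\times K:\ a'\le a,\ \ a\,g(b/a)\le b'\le b\},$$

where $a\,g(b/a)=0$ if $a=0$. This is a closed convex cone that satisfies (3.3). One may think of $a$ as a resource and $b$ as an impurity in it. The impurity can decay no faster than $g$ allows, and withdrawing some of the resource raises its concentration.

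The distance from a fixed point $p$ to $H[g]$ is continuous in $g$. To see this, let $\|g-\tilde g\|\le\eta$. Given a point of $H[g]$, replace $b'$ by $b''=\max\{b',a\tilde g(b/a)\}$ and $a'$ by $\max\{a',b''\}$. The result lies in $H[\tilde g]$ and has moved by at most $2\eta a$. The point of $H[g]$ nearest to $p$ has norm at most $\|p\|$, so the two distances differ by at most $2\eta\|p\|$.

Let $E$ be a compact subset of $[1/2,1]$ that contains both endpoints. Let $g_{E,n}$ be the function whose graph is the lower boundary of the convex hull of the points

$$(\rho^n,\rho^{n+1}),\qquad\rho\in E\cup\{0\}.$$

Thus $g_{E,n}(r)=r^{1+1/n}$ when $r^{1/n}\in E\cup\{0\}$, and $g_{E,n}$ is affine on each remaining interval. It belongs to $\mathcal G$, is 2-Lipschitz, and satisfies

$$r^{1+1/n}\le g_{E,n}(r)\le r.\tag{3.5}$$

Moving each $\rho$ by at most $\eta$ changes $g_{E,n}$ by at most $(3n+1)\eta$. So $g_{E,n}$ is continuous in $E$ for the Hausdorff metric.

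Let $E^\uparrow$ be the set of limits of strictly increasing sequences in $E$. The next lemma is the heart of the example.

**Lemma 5.** *Consider sequences $u_n=(a_n,b_n)$ with $u_1=(2,1)$ and $(u_n,u_{n+1})\in H[g_{E,n}]$ for all $n$. For each of them, $\rho_n=(b_n/a_n)^{1/n}$ is well defined and converges. The set of limits obtained from the sequences with $u_n\to0$ is exactly $E^\uparrow$.*

*Proof.* By (3.5) and induction, $b_n>0$ for all $n$, and

$$a_{n+1}\rho_{n+1}^{\,n+1}=b_{n+1}\ge a_n\rho_n^{\,n+1}.$$

Since $a_{n+1}\le a_n$, we have $\rho_{n+1}\ge\rho_n$, with strict inequality whenever $a_{n+1}<a_n$. So $\rho_n$ increases from $\rho_1=1/2$ to a limit $\rho\le1$.

Suppose that $u_n\to0$. Then $a_{n+1}<a_n$ infinitely often, and so $\rho_n<\rho$ for all $n$. Suppose also that $\rho\notin E^\uparrow$. Then there are $\lambda,\mu\in E$ with $\lambda<\rho\le\mu$ and $E\cap(\lambda,\mu)=\emptyset$. For all $n$ beyond some $N$ we have $\lambda<\rho_n<\mu$, so that

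$$\gamma_n:=\frac{b_n-\lambda^na_n}{\mu^n-\lambda^n}$$

satisfies $0<\gamma_n<a_n$. The function $g_{E,n}$ is affine on $[\lambda^n,\mu^n]$, and $b_n=\lambda^n(a_n-\gamma_n)+\mu^n\gamma_n$. Therefore

$$b_{n+1}\ge\lambda^{n+1}(a_n-\gamma_n)+\mu^{n+1}\gamma_n\ge\lambda^{n+1}a_{n+1}+(\mu^{n+1}-\lambda^{n+1})\gamma_n .$$

This says that $\gamma_{n+1}\ge\gamma_n$. Hence $a_n$ stays bounded away from zero, a contradiction.

Conversely, let $1/2=\lambda_1<\lambda_2<\cdots$ be points of $E$ with limit $\rho$. Choose integers $0=n_0<n_1<n_2<\cdots$ with $(\lambda_j/\lambda_{j+1})^{n_j+1}\le1/2$ for $j\ge1$. Put $\rho_n=\lambda_j$ for $n_{j-1}<n\le n_j$, and define

$$a_1=2,\qquad a_{n+1}=a_n(\rho_n/\rho_{n+1})^{n+1},\qquad b_n=a_n\rho_n^{\,n}.$$

Then $a_{n+1}\le a_n$, and $b_{n+1}=a_n\rho_n^{\,n+1}=a_ng_{E,n}(b_n/a_n)\le b_n$. So the sequence is admissible. Since $a_n$ is at least halved at each $n_j$, we have $u_n\to0$. □

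We recall some descriptive set theory from Kechris (1995). A subset of a Polish space is *complete analytic* if it is analytic and every analytic subset of the Cantor space is its preimage under a continuous map. Such a set is not Borel.

A *tree* is a nonempty set of finite sequences of positive integers, called *nodes*, that is closed under initial segments. A *branch* is an infinite sequence all of whose initial segments are nodes. The trees form a compact zero-dimensional metrizable space $\Theta$. The trees that have a branch form a complete analytic set (Kechris, Theorem 27.1).

**Theorem 6.** *For every $\beta\in(0,1)$ there is a smooth problem with $l=2$, $Z=[0,1]$ and $z_{n+1}=z_n/2$, and a point $x^\circ\in X$, with the following properties.*

*(a) The value function is continuous.*

*(b) The set $O$ is complete analytic. So is the set of $z$ for which (3.1) and (3.2) have an interior solution starting from $(x^\circ,z)$.*

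*(c) There is a compact set $Q\subseteq O$ such that no Borel plan is optimal at every state of $Q$.*

*Proof.* We use a standard coding of trees by compact sets. For a finite or infinite sequence $\nu$ of positive integers, put

$$\rho(\nu)=\frac12+\sum_j3^{-(\nu_1+\cdots+\nu_j)}.$$

This is a bijection onto the Cantor set $\Delta$ of the numbers $\frac12+\sum_i\omega_i3^{-i}$ with digits $\omega_i\in\{0,1\}$. For a tree $T$, let

$$E(T)=\{1\}\cup\{\rho(\nu):\nu\text{ is a node or a branch of }T\}.$$

A point of $\Delta$ codes a node or branch of $T$ if and only if every truncation of its digit sequence codes a node. So $E(T)$ is compact, and it contains $1/2$ and $1$. It is determined to within $3^{-n}$ by the nodes of $T$ whose entries sum to at most $n$. Hence $T\mapsto E(T)$ is continuous.

A point of $\Delta$ with finitely many nonzero digits is not a limit from the left of points of $\Delta$. On the other hand, the code of a branch is the limit of the strictly increasing codes of its initial segments. Thus

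$$E(T)^\uparrow=\{\rho(\nu):\nu\text{ is a branch of }T\}.\tag{3.6}$$

Identify $\Theta$ with a compact subset of $[3/4,1]$ that contains $1$. Define

$$g_z=g_{E(T),n}\quad\text{for }z=2^{1-n}T,\ \ T\in\Theta,\ \ n\ge1,\qquad\text{and}\qquad g_0(r)=r.$$

This defines $g_z$ on a compact subset of $[0,1]$ that contains both endpoints. The map $z\mapsto g_z$ is continuous there; continuity at $0$ follows from (3.5). Extend it affinely across the complementary intervals, obtaining a continuous map of $[0,1]$ into $\mathcal G$.

Apply Lemma 4 with $H(z)=H[g_z]$ and $e=(2,1)$, and let $x^\circ=(4,2)$. Part (a) is immediate. For a path from $(x^\circ,T)$, write $x_n=(x_n^1,x_n^2)$. Lemmas 4 and 5 and (3.6) show that an optimal path exists if and only if $T$ has a branch, and that every optimal path satisfies

$$\lim_n\left(\frac{x_n^2-1}{x_n^1-2}\right)^{1/n}=\rho(\nu)\quad\text{for some branch }\nu\text{ of }T.\tag{3.7}$$

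The set $O$ is analytic. It is the projection of the Borel set of pairs consisting of a state $s$ and a feasible path from $s$ with total reward $V(s)$. The trees with a branch form the preimage of $O$ under the continuous map $T\mapsto(x^\circ,T)$. Together with Lemma 4(iii), this proves (b).

For (c), take two disjoint coanalytic subsets of the Cantor space that no Borel set separates (Kechris, Section 35.A). Their complements $B_1,B_2$ are analytic and cover the space. Choose continuous maps $p\mapsto T_i(p)$ such that $T_i(p)$ has a branch exactly when $p\in B_i$. Let $T(p)$ consist of the empty sequence and of the sequences $(i,\nu)$ with $i\in\{1,2\}$ and $\nu\in T_i(p)$.

Every $T(p)$ has a branch, so the set $Q$ of all states $(x^\circ,T(p))$ is a compact subset of $O$. If a Borel plan were optimal throughout $Q$, then (3.7) would give a branch $\nu(p)$ of $T(p)$ as a Borel function of $p$. The Borel set $\{p:\nu_1(p)=1\}$ would lie in $B_1$, and its complement would lie in $B_2$. It would therefore separate the two coanalytic sets, which is impossible. □

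The shock can be dispensed with, at the price of two more stocks.

**Theorem 7.** *For every $\beta\in(0,1)$ there is a smooth problem with $l=4$ and no shock in which $V$ is continuous, $O$ is complete analytic, and no Borel plan is optimal throughout a certain compact subset of $O$.*

*Proof.* Let $K$ and $H(z)$ be as in the proof of Theorem 6, and put $\iota_z(a,b)=(a,b,az,az^2)$. Define

$$\hat K=\operatorname{conv}\{\iota_zu:\ z\in[0,1],\ u\in K\},$$

$$\hat H=\operatorname{conv}\{(\iota_zu,\iota_{z/2}v):\ z\in[0,1],\ (u,v)\in H(z)\}.$$

These are convex cones, and $\hat K$ has nonempty interior. Both are closed: in each, the slice $a=1$ is the convex hull of a compact set, and the slice $a=0$ is the origin. With $M=\operatorname{diag}(1,1,\frac12,\frac14)$ we have $M\iota_z=\iota_{z/2}$. So $M\hat K\subseteq\hat K$, and $\hat H$ satisfies (3.3).

Suppose $(\iota_zu,\hat v)\in\hat H$. Write this point as a finite sum of nonzero generators, with parameters $z_i$ and first coordinates $a_i>0$. The first, third and fourth coordinates give $\sum_ia_i(z_i-z)^2=0$. Hence every $z_i$ equals $z$, and $\hat v=\iota_{z/2}v$ for some $v$ with $(u,v)\in H(z)$.

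Thus the $\hat H$-chains from $\iota_zu$ are exactly the sequences $(\iota_{z_n}u_n)$, where $z_n=2^{1-n}z$ and $(u_n)$ is a chain from $(u,z)$. Apply Lemma 4 to $\hat K$, $M$, $\hat H$ and any interior point $\hat e$ of $\hat K$. The proof of Theorem 6 now goes through with the initial states $\hat e+\iota_T(2,1)$ in place of $(x^\circ,T)$, and with the first two coordinates of $x_n-\hat e$ used in (3.7). □

**Remark 2.** *What fails.* In Theorem 6, on $(e+K)\times Z$, the value function is affine, and affine rules come arbitrarily close to it. The rule $y=e+(x-e)/\beta$ is thrifty there and solves (3.1). The rules of Lemma 4(i) are equalizing and satisfy (3.2), because $D_xF$ is bounded on the feasible set. So each condition can be met by an affine rule, and the difficulty is in meeting both at once.

By the Jankov–von Neumann theorem (Kechris, Theorem 18.1), some universally measurable plan is optimal throughout $O$. Thus the class of plans used by K&S is adequate here, and the Borel plans are not. Randomization does not help. An optimal randomized plan is concentrated on optimal paths, so if it were Borel we could repeat the proof of (c) with the set of $p$ for which $\nu_1=1$ has positive probability. □

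**Remark 3.** *A single state.* Kleene (1955) showed that some computable tree has branches but no hyperarithmetical branch. Take the embedding of $\Theta$ in $[3/4,1]$ to be computable. The branch in (3.7) is arithmetical in the path. Hence there is a computable initial state from which optimal paths exist, although none is computable or even hyperarithmetical. □

**Remark 4.** *The hypotheses.* The example needs an unbounded reward that is not strictly concave. If $F$ is bounded in a smooth problem of this section, the classical theory gives a Borel optimal plan. If $F$ is strictly concave in $y$, each $C(s)$ has at most one point. The plan that chooses this point when it exists, and $f_0(s)$ otherwise, is Borel by Lemma 12 below and is optimal throughout $O$. □

## 4 One stock

We return to an arbitrary kernel $q$, and assume neither smoothness nor monotonicity. The first two lemmas hold in every dimension.

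Plans that start with the same shock can be run on the same sequence of shocks. By Lemma 3, any two such plans then satisfy, almost surely and for all $n$,

$$s_n\sim s_n',\ \ x_{n+1}\in C(s_n),\ \ x'_{n+1}\in C(s_n')\quad\Longrightarrow\quad s_{n+1}\sim s'_{n+1}.\tag{4.1}$$

Call $h:S\to[0,\infty]$ *convex on ties* if $h(\cdot,z)$ is convex on $[x,x']$ whenever $(x,z)\sim(x',z)$. The function $V$ is an example. With $\inf\emptyset=\infty$, define

$$(Uh)(s)=\inf_{y\in C(s)}\ \beta\int h(y,\xi)\,q(d\xi|z).$$

**Lemma 8.** *Let $h$ be Borel and convex on ties, and let $n\ge1$ and $\eta>0$.*

*(i) $U^nh$ is Borel and convex on ties.*

*(ii) If the first $n$ actions of a plan conserve almost surely from $s$, then $\beta^n\mathbb Eh(s_{n+1})\ge U^nh(s)$.*

*(iii) There is a Borel plan such that, from every $s$ with $U^nh(s)<\infty$, its first $n$ actions conserve almost surely and $\beta^n\mathbb Eh(s_{n+1})\le U^nh(s)+\eta$.*

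*Proof.* By Lemma 3, $Uh$ is convex on ties. The same lemma with $s'=s$ shows that $C(s)$ is convex, and that $y\mapsto\int h(y,\xi)\,q(d\xi|z)$ is convex on it. Thus, for each real $t$, the Borel set

$$\Big\{(s,y):\ y\in C(s),\ \ \beta\int h(y,\xi)\,q(d\xi|z)<t\Big\}$$

has convex sections. By Lemma 12 its projection $\{Uh<t\}$ is Borel, and (i) follows by induction.

Replacing $t$ by $Uh(s)+\eta/n$ in the same set gives a Borel choice of conserving actions on $\{Uh<\infty\}$ that attains the infimum to within $\eta/n$. For (iii), use on day $j\le n$ the choice that corresponds to $U^{n-j}h$, and use $f_0$ wherever no action has been specified. Part (ii) follows by conditioning on one day at a time. □

Now put

$$A_1=\{s:U^nV(s)\to0\},\qquad h_1=\begin{cases}V&\text{on }A_1,\\ \infty&\text{off }A_1,\end{cases}\qquad A_2=\{s:U^nh_1(s)\to0\}.$$

By Lemma 8(i), the set $A_1$ is Borel and $h_1$ is convex on ties. So $A_2$ is Borel too. From a state of $A_1$, conserving actions can make the discounted remaining value as small as we please. From a state of $A_2$, they can do so and end in $A_1$.

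**Lemma 9.** *Under a plan that is optimal at $s$, almost surely $s_n\in O$ for all $n$. Moreover, $O\subseteq A_1\cap A_2$.*

*Proof.* Given the history up to $s_n$, the continuation of the plan earns at most $V(s_n)$. By (2.1) and optimality, it earns exactly $V(s_n)$ almost surely. This is the first assertion. Theorem 1 and Lemma 8(ii) give $O\subseteq A_1$. Hence $h_1(s_{n+1})=V(s_{n+1})$ almost surely under an optimal plan, and the same two results give $O\subseteq A_2$. □

For the rest of the section we assume that

$$l=1,\qquad\Gamma(s)\text{ is closed},\qquad F(x,\cdot,z)\text{ is continuous on }\Gamma(s),\qquad\text{for all }s=(x,z).\tag{4.2}$$

On a line, a player can track an optimal plan by always moving as near to it as thriftiness permits.

**Lemma 10.** *If $s\in O$, $s'\sim s$ and $s'\in A_1$, then $s'\in O$.*

*Proof.* Let $(x_n)$ be the stocks under a plan that is optimal at $s$. Starting from $s'$, let $x'_{n+1}$ be the point of the interval $C(s_n')$ nearest to $x_{n+1}$. If there is no nearest point, let $x'_{n+1}=f_0(s_n')$. The endpoints of $C(\cdot)$ are Borel functions by Lemma 12, so this defines a plan.

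Take any $N$ with $U^NV(s')<\infty$. Let $(x_n'')$ come from any plan at $s'$ whose first $N$ actions conserve almost surely. By (4.1), $s_n\sim s_n''$ almost surely for $n\le N+1$. We claim that, almost surely, the first $N$ actions of the tracking plan conserve, and

$$x_n'\text{ lies between }x_n\text{ and }x_n'',\qquad n\le N+1.\tag{4.3}$$

This is clear for $n=1$. Suppose that $x_n'=\theta x_n+(1-\theta)x_n''$ with $\theta\in[0,1]$ and $n\le N$. Let $I$ be the closed segment with endpoints $x_{n+1}$ and $x''_{n+1}$. By Lemma 3,

$$\theta x_{n+1}+(1-\theta)x''_{n+1}\in C(s_n')\cap I,$$

and $\Psi(\cdot,z_n)$ is finite and affine on $I$. By (4.2), it follows that $C(s_n')\cap I$ is closed. Since $C(s_n')$ is an interval and $x_{n+1}$ is an endpoint of $I$, the point of $C(s_n')\cap I$ nearest to $x_{n+1}$ is also the nearest point of $C(s_n')$. So $x'_{n+1}\in C(s_n')\cap I$, and the claim follows by induction.

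The function $V(\cdot,z_{N+1})$ is nonnegative, and it is affine between $x_{N+1}$ and $x''_{N+1}$. Hence (4.3) gives $V(s'_{N+1})\le V(s_{N+1})+V(s''_{N+1})$. The tracking plan does not depend on $(x_n'')$, so Lemma 8(iii) yields

$$\beta^N\mathbb EV(s'_{N+1})\le\beta^N\mathbb EV(s_{N+1})+U^NV(s').$$

This holds for all large $N$, and both terms on the right tend to zero. The tracking plan is therefore thrifty and equalizing. □

Lemma 10 uses an optimal plan that is not known in advance. We now combine it with the usual gambler's device of playing in successive blocks, to obtain a plan that needs no such knowledge.

**Theorem 11.** *In a concave problem that satisfies (4.2), there is a Borel plan $\pi^*$ that is optimal at every state of $O$. Consequently $O=\{s:R^{\pi^*}(s)=V(s)\}$ is a Borel set.*

*Proof.* Suppose the $j$th block begins at a state $t\in A_2$. Let $n\ge1$ be the least integer with $U^nh_1(t)<2^{-j}$. For the next $n$ days, follow the plan of Lemma 8(iii) for $h=h_1$ and $\eta=2^{-j}$, and then begin a new block. If a block would begin outside $A_2$, use $f_0$ forever. This defines a Borel plan $\pi^*$.

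A block that begins in $A_2$ has, almost surely, only conserving actions and a final state in $A_1$. The expected value of $V$ at its final state, discounted to the start of the block, is at most $2^{1-j}$.

Fix $s\in O$. Run $\pi^*$, with states $s_n^*$, alongside a plan that is optimal at $s$, with states $s_n$. Let $\tau_j$ be the day on which the $j$th block begins. We show by induction that, almost surely, $s^*_{\tau_j}\in A_2$ for every $j$.

For $j=1$ this is Lemma 9. Suppose it holds for the first $j$ blocks. Then, almost surely, all actions of $\pi^*$ before day $\tau=\tau_{j+1}$ conserve, and $s^*_\tau\in A_1$. Also $s^*_\tau\sim s_\tau$ by (4.1), and $s_\tau\in O$ by Lemma 9. Lemma 10 now gives $s^*_\tau\in O\subseteq A_2$.

The length of each block is known when it begins. So we may apply (2.1) conditionally to each of the first $j$ blocks. With $\tau=\tau_{j+1}$, this gives

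$$V(s)=\mathbb E\sum_{n<\tau}\beta^{n-1}F(x^*_n,x^*_{n+1},z_n)+\mathbb E\big[\beta^{\tau-1}V(s^*_\tau)\big]\le R^{\pi^*}(s)+2^{1-j}.$$

Let $j\to\infty$ to see that $\pi^*$ is optimal at $s$. The last assertion holds because $R^{\pi^*}$ and $V$ are Borel. □

Every smooth problem with one stock satisfies (4.2), so the dimension in Theorem 6 is the least possible. We do not know the least dimension for problems without a shock. By Theorems 7 and 11 it is two, three or four.

## 5 Appendix on Borel selection

We use the theorem of Arsenin and Kunugui (Kechris, Theorem 18.18). Let $Y$ be a standard Borel space, and let $B\subseteq Y\times\mathbb R$ be a Borel set with $\sigma$-compact sections. The theorem says that the projection of $B$ on $Y$ is Borel, and that $B$ contains the graph of a Borel function defined on this projection. We claim no novelty for the following consequence.

**Lemma 12.** *The same conclusions hold for every Borel set $B\subseteq Y\times\mathbb R^l$ with convex sections.*

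*Proof.* Regard $B$ as a subset of $(Y\times\mathbb R^{l-1})\times\mathbb R$. Its sections are intervals, hence $\sigma$-compact. So its projection on $Y\times\mathbb R^{l-1}$ is Borel, and the last coordinate can be chosen as a Borel function on that projection. The projection again has convex sections over $Y$, and we finish by induction on $l$. □

*Proof of Lemma 2.* Lemma 12, applied to the feasible set, gives $f_0$. Let $V_0=0$ and

$$V_{n+1}(x,z)=\sup_{y\in\Gamma(x,z)}\Big\{F(x,y,z)+\beta\int V_n(y,\xi)\,q(d\xi|z)\Big\}.$$

Then $V_n\to V$ pointwise (K&S, Theorem 5). Suppose that $V_n$ is Borel, and concave in $x$. The expression in braces is then Borel, and concave in $(x,y)$, on the feasible set. So $V_{n+1}$ is concave in $x$. Each set $\{V_{n+1}>t\}$ is the projection of a Borel set with convex sections, and is Borel by Lemma 12. Both properties pass to the limit $V$. Finally, the set of conserving pairs is defined by an equality between Borel functions. □
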